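# Chaos beyond a sharp threshold in Neighborhood EM with finitely many parallel sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighborhood EM (NEM) algorithm fits a Gaussian mixture under a spatial penalty with coefficient $\beta$. Ambroise and Govaert (1998) proved that its E-step iteration converges on four-neighbor images when $\beta<1/4$. We study the complete algorithm, with a fixed number $r$ of parallel sweeps per E-step, on four- or eight-neighbor images. For $\beta\le 1/2$, a classical estimate excludes cycles. We show that this value cannot be exceeded, in a strong sense. Fix any $\beta>1/2$, any $r\ge1$, and any number $K\ge3$ of classes with free proportions, means and variances. Then every $C^1$ map of a cube into its interior, in any dimension, is reproduced to arbitrary $C^1$ accuracy by an iterate of NEM on a suitable gray-level image. In particular, NEM can have attracting cycles of arbitrarily large period, and it can be chaotic on an open set of initializations. The images are specially constructed and very large.

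*Keywords:* EM algorithm; Gaussian mixtures; Spatial data; Mean field iteration; Chaos

## 1. Introduction

Spatial clustering looks for classes that fit the measurements and vary little between adjacent sites. NEM does this by adding a neighborhood term, weighted by $\beta$, to the fuzzy clustering criterion of Hathaway (1986). Its E-step is a fixed point iteration in which all sites are updated at once. We call one such update a *sweep*.

Ambroise and Govaert (1998) proved that the sweeps converge if $\beta<1/V_{\max}$, where $V_{\max}$ is the largest number of neighbors. They suggested using only a few sweeps per E-step. On a gray-level image with three classes, they obtained good results at $\beta=0.5$ and $\beta=1$, but no convergence within 100 iterations at larger values. This raises two questions: how far can their condition be relaxed, and what can happen beyond that point?

Three lines of work bear on these questions:

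- *Contraction estimates.* Wang (2026) gives the sharp constant for softmax iterations. For NEM with frozen parameters, it guarantees convergence for $\beta\le1/2$ with four neighbors and for $\beta\le1/4$ with eight.
- *Period-two theorems.* With frozen parameters, the sweeps form a symmetric analog network. Its attractors are fixed points or cycles of period two, and a condition on the smallest eigenvalue removes the cycles (Marcus and Westervelt, 1989; Waugh and Westervelt, 1993). Plummer et al. (2020) analyze these oscillations in detail for two sites.
- *Other update schedules.* Symmetric majority networks can perform general computations under block-sequential updates (Goles et al., 2016). There, both the graph and the schedule are designed for the purpose.

The first two lines suggest that NEM can at worst flicker with period two, and that an even number of sweeps would hide the flicker. We prove that both expectations fail once the M-step is included. As soon as $\beta>1/2$, NEM can imitate any smooth map of a cube into its interior. This holds for each fixed number of sweeps, with three univariate Gaussians on the ordinary pixel grid. The value $1/2$ is the one that earlier work suggests; the new result is the behavior above it.

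Theorems of this type are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021), where the interactions can be chosen. Here only the size and gray levels of the image are free. We borrow one idea from Appeltant et al. (2011) and Stelzer et al. (2021): a single nonlinear unit with delayed feedback can evaluate a neural network, one neuron at a time.

Section 2 recalls the algorithm and treats $\beta\le1/2$. Section 3 proves the main theorem. Section 4 applies it to obtain long cycles and chaos.

## 2. The NEM algorithm

### 2.1. Definition

Consider a rectangular image with gray levels $x_1,\dots,x_N$ and four- or eight-neighbor adjacency matrix $V=(v_{ij})$. A classification matrix $c=(c_{ik})$ has $K$ columns, nonnegative entries and unit row sums. NEM is designed to maximize

$$U(c,\Phi)=\sum_{i,k}c_{ik}\log\frac{p_kf_k(x_i)}{c_{ik}}+\frac\beta2\sum_{i,j,k}v_{ij}c_{ik}c_{jk},$$

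where $f_k$ is the Gaussian density with mean $\mu_k$ and variance $\nu_k$, and $\Phi=(p_k,\mu_k,\nu_k)_k$.

- The *M-step* computes the maximizer $\Phi(c)$. With $N_k=\sum_ic_{ik}$, it is
$$p_k=\frac{N_k}N,\qquad \mu_k=\frac1{N_k}\sum_ic_{ik}x_i,\qquad \nu_k=\frac1{N_k}\sum_ic_{ik}(x_i-\mu_k)^2 .$$
- The *E-step* starts from the current matrix and applies $r$ times the sweep
$$F_\Phi(c)_{ik}\propto\exp\Big\{\ell_k(x_i)+\beta\sum_jv_{ij}c_{jk}\Big\},\qquad \ell_k=\log(N_kf_k).\tag{1}$$

One NEM iteration is the map $T(c)=F^r_{\Phi(c)}(c)$. It is smooth wherever all $N_k$ and $\nu_k$ are positive.

### 2.2. The ascent property

The next statement is the smallest-eigenvalue criterion for analog networks, adapted to NEM.

**Proposition 1.** *If $0\le\beta\le1/2$, every periodic point of $T$ is fixed. Along any orbit on which $U$ is bounded, $c^{q+1}-c^q\to0$.*

**Proof.** Let $c'=F_\Phi(c)$ and $\Delta=c'-c$. By (1),

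$$U(c',\Phi)-U(c,\Phi)=\sum_{i,k}c_{ik}\log\frac{c_{ik}}{c'_{ik}}+\frac\beta2\langle\Delta,V\Delta\rangle\ge\Big(1+\frac{\beta\lambda_{\min}(V)}2\Big)\|\Delta\|_2^2 .$$

We used Pinsker's inequality and the bound $\frac12\|\Delta_i\|_1^2\ge\|\Delta_i\|_2^2$, valid for rows with zero sum. The eigenvalues of $V$ have the form $a+b$ (four neighbors) or $a+b+ab$ (eight neighbors), with $|a|,|b|<2$. Hence $\lambda_{\min}(V)>-4$, and the coefficient above is positive. Since the M-step does not decrease $U$, both claims follow. □

### 2.3. Imitation of a map

Write $|\cdot|$ for the maximum norm. Let $Q=[-1,1]^d$, and let $g:\mathbb R^d\to\mathbb R^d$ be a $C^1$ map that sends $Q$ into its interior.

**Definition.** A map $T$ *imitates $g$ within $\varepsilon$* if there are an integer $P\ge1$, affine coordinates $(u,v)$ with $u\in\mathbb R^d$, a norm $\max(|u|,\|v\|)$, and a compact convex set $\Omega$ of states, such that:

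1. the projection of $\Omega$ on the $u$-space is $Q$;
2. $T^P$ is $C^1$ on $\Omega$ and maps $\Omega$ into its interior;
3. writing $T^P(u,v)=(u',v')$, we have throughout $\Omega$
$$|u'-g(u)|<\varepsilon,\qquad\left\|DT^P-\begin{pmatrix}Dg(u)&0\\0&0\end{pmatrix}\right\|<\varepsilon .$$

For NEM, interiors are taken in the affine space of matrices with unit row sums. The property survives small $C^1$ perturbations of $T$. It also survives the addition of passive coordinates.

**Lemma 1.** *Let $S$ imitate $g$ within $\varepsilon$, with data $P$ and $\Omega$. Let $T_j$ act on pairs $(x,y)$, where $y$ lies in a finite-dimensional normed space depending on $j$. Suppose that $T_j^P=(x',y')$ maps a compact convex set $\Omega_j$, which projects onto $\Omega$, into its interior. Suppose also that, uniformly on $\Omega_j$ as $j\to\infty$,*

$$x'-S^P(x)\to0\ \text{ in }C^1,\qquad \|\partial y'/\partial x\|=O(1),\qquad\|\partial y'/\partial y\|\le\varepsilon/2 .$$

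*Then $T_j$ imitates $g$ within $\varepsilon$ for large $j$.*

**Proof.** Append $y$ to $v$ and use the norm $\max(\|x\|,\eta\|y\|)$, with $\eta$ fixed so small that $\eta\|\partial y'/\partial x\|<\varepsilon/2$. Then let $j\to\infty$. □

## 3. Dynamics of NEM above the threshold

**Theorem 1.** *Let $\beta>1/2$, $r\ge1$ and $K\ge3$, and choose four or eight neighbors. For every $d\ge1$, every $g$ as in Section 2.3 and every $\varepsilon>0$, there is a square gray-level image on which the NEM map $T$ imitates $g$ within $\varepsilon$.*

We first arrange that only one Gaussian moves (Section 3.1). Patches of pixels then turn its variance into a linear memory with a prescribed response (Sections 3.2 and 3.3). One increasing feedback function lets this memory evaluate a neural network (Section 3.4). Finally, a group of outlying pixels supplies that function (Section 3.5).

Throughout, $J=\beta/2>1/4$.

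### 3.1. A reduced model

For a moment vector $m=(m_0,m_1,m_2)$, put $\mu=m_1/m_0$, $\nu=m_2/m_0-\mu^2$ and

$$\ell(x;m)=\log m_0-\tfrac12\log(2\pi\nu)-\frac{(x-\mu)^2}{2\nu}.$$

A *reduced model* consists of:

- a *ballast*, that is, positive weights at the gray levels $-2,0,2$;
- disjoint compact intervals $I_2,\dots,I_K$ of positive length that avoid these levels;
- finitely many *cells*. A cell is a finite connected induced subgraph of the four-neighbor lattice, with a weight $w\ge0$ and an attached interval $I_k$. Each vertex $i$ has an *offset* $a_i\in\mathbb R$ and a *level* $\xi_i$, which is an endpoint of $I_k$.

The state assigns a value $s_i\in[-1,1]$ to each vertex. One iteration first performs the M-step

$$m=m^{\rm ballast}+\sum_{\rm cells}w\sum_i\frac{1+s_i}2\,(1,\xi_i,\xi_i^2),$$

and then performs $r$ parallel sweeps

$$s_i\leftarrow\tanh\Big(a_i+\tfrac12\ell(\xi_i;m)+J\sum_jv_{ij}s_j\Big).\tag{2}$$

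We call $a_i+\frac12\ell(\xi_i;m)$ the *field* at $i$.

**Lemma 2.** *Suppose that a reduced model has an integer ballast and cells of weight 1, and imitates $g$ within $\varepsilon$. Then so does NEM on some square image.*

**Proof.** Take a large square with $N$ pixels and set $L=\sqrt{2\log N}$. Place the cells so that no two are adjacent. With eight neighbors, place them on the pixels of even coordinate sum, which induce a four-neighbor lattice. Add the ballast pixels anywhere.

Split the remaining pixels into nearly equal groups indexed by $k=2,\dots,K$. Write $I_k=[o_k-w_k,o_k+w_k]$. Give group $k$ gray levels within $2w_k/L$ of $o_k$, with mean $o_k$ and variance $w_k^2/L^2$. Fitting class $k$ to this group alone gives

$$\ell_k^0(x)=\frac{L^2}2\Big(1-\frac{(x-o_k)^2}{w_k^2}\Big)+\log L+O(1).\tag{3}$$

For a pixel $i$ of a cell attached to $I_k$, let $b_i$ be its number of ballast neighbors minus its number of neighbors in group $k$. By (3), we can choose its gray level $x_i=\xi_i+o(1)$ so that $-\ell_k^0(x_i)+\beta b_i=2a_i$.

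The *allowed* classes are class 1 for the ballast, class $k$ for group $k$, and classes 1 and $k$ for a cell attached to $I_k$. Let $y$ be the vector of all other entries of $c$, with norm $\|y\|=\sqrt L\,\|y\|_1$. Put $s_i=2c_{i1}-1$ on the cells. Then $(s,y)$ are affine coordinates.

The gray levels are bounded and the number of cell pixels is fixed. On the set $\|y\|\le1$, the M-step therefore gives, at every pixel,

$$\ell_1=\ell(\cdot\,;m)+O(L^{-1/2}),\qquad \ell_k=\ell_k^0+O(L^4/N)\quad(k\ge2).$$

These estimates hold in $C^1$ with respect to $(s,y)$.

Now apply a sweep. At a pixel of group $k$, the exponent of class $k$ in (1) is $\log(NL)+O(1)$, and the other exponents are bounded above. Its forbidden entries thus become $O(1/(NL))$. At ballast and cell pixels, (3) makes them exponentially small in $L^2$. Hence $\|y'\|=O(L^{-1/2})$. The same bound holds for the derivative of $y'$, because the exponents have uniformly bounded derivatives.

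On the cells, the sweep agrees with (2) up to $o(1)$ in $C^1$. These estimates persist over a fixed number of sweeps and iterations, and all entries are positive after a sweep. Lemma 1 therefore applies to the sets $\{c:\ s\in\Omega,\ \|y\|\le1\}$. □

### 3.2. Estimation step: bistable cells

Fix a square block $H$ whose adjacency matrix, again written $V$, satisfies $J\lambda_{\max}(V)>1$. Such a block exists because $\beta>1/2$. Its vertices split into even and odd ones.

For a fixed field, an *equilibrium* is a fixed point $s$ of the sweep. Let $D=\operatorname{diag}(1-s_i^2)$, and let $\rho$ be the Perron root of $JDV$. We call $s$ *stable* if $\rho<1$.

**Lemma 3.**

*(i) There are $a^*>0$ and continuous families $s^\pm(a)$, $0\le a\le a^*$, of equilibria for the uniform field $-a$. All are stable except $s^+(a^*)$, for which $\rho=1$.*

*(ii) Some field has two stable equilibria $s^\pm$ such that $s^+-s^-$ has different sums over the even and the odd vertices.*

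**Proof.** In zero field, a sweep increases every small positive multiple of the Perron vector of $V$. By monotonicity, there is an equilibrium $s^*>0$. Any positive equilibrium in a nonnegative field is stable, since

$$(JDVs)_i\le(1-s_i^2)\operatorname{artanh}s_i<s_i .$$

The same holds with all signs reversed.

(i) Continue $\pm s^*$ in $a$ by the implicit function theorem, for as long as they are stable. Both branches decrease, because $ds/da=-(1-JDV)^{-1}D\mathbf 1<0$, so they have limits at any finite endpoint. The lower branch stays negative, and is therefore stable for all $a\ge0$.

For large $a$ the sweep is a contraction. If the upper branch stayed stable, it would then meet the lower one. Local uniqueness would force the two to coincide back to $a=0$, which is false. So the upper branch reaches $\rho=1$ at a first value $a^*$.

(ii) For $0<t<1$, the vector $b=ts^*$ satisfies $\operatorname{artanh}b<JVb$. Perturb $b$ slightly so that its even and odd sums differ. Choose $o_i\in[0,1-b_i)$ with

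$$\operatorname{artanh}(o_i+b_i)-\operatorname{artanh}(o_i-b_i)=2J(Vb)_i .$$

This is possible because the left side increases strictly from $2\operatorname{artanh}b_i$ to infinity. Then $s^\pm=o\pm b$ are equilibria for one and the same field. As $b\to s^*$ we have $o\to0$, so both are stable when $b$ is close to $s^*$. □

Given two equilibria $s^\pm$, the *checkerboard state* equals $s^+$ on even vertices and $s^-$ on odd ones. A sweep exchanges the roles of $s^+$ and $s^-$. The Jacobian of two sweeps acts as $(JD^+V)^2$ on even vertices and as $(JD^-V)^2$ on odd ones.

### 3.3. Maximization step: a programmable memory

A *step* will mean one iteration if $r$ is even, and two iterations if $r$ is odd. A *medium* is a reduced model whose cells are all attached to $I_2=[\xi,3/2]$, for some $\xi\in(0,1]$, together with a *rest state* fixed by one step. For odd $r$ we also require that, at rest, $\nu$ be smaller at the first M-step than at the second.

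We probe a medium by adding an input to $m_2$ at the first M-step of each step. The output $\theta$ is the change of $\nu$ at the last M-step of that step. Linearize at rest, and append the current input to the state as its last coordinate. This gives

$$X_{t+1}=AX_t+Bq_t,\qquad\theta_t=CX_t,$$

where $q_t$ is the input used in step $t+1$. The *response* of the medium is $h_k=CA^{k-1}B$, $k\ge1$. We write $\hat\psi=\int_0^\infty\psi(t)e^{-2\pi \mathrm it}\,dt$.

**Lemma 4.** *Let $\psi$ be real, continuous and compactly supported in $(0,1)$, with $\hat\psi=1$. Let $\gamma>0$ and $0<\delta<1/2$. For every large integer $p$, there are a medium and a constant $h^*>0$ such that:*

*(a) the spectral radii of $A$, and of the one-step Jacobian of each cell with the moments held at rest, are less than $e^{-\gamma/p}$;*

*(b) $|h_k/h^*-\psi(k/p)|\le\delta e^{-\gamma k/p}$ for all $k\ge\delta p$;*

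*(c) $\sum_{k\ge1}h_ke^{-2\pi \mathrm ik/p}$ is real and positive.*

**Proof.** Apply the Weierstrass theorem to $e^{(\gamma+1)t}\psi(t)$ in the variable $e^{-t}$. This gives a finite sum $\psi_0(t)=\sum_{j\ge1}\alpha_je^{-(\gamma+j)t}$ with $|\psi_0-\psi|\le\delta'e^{-(\gamma+1)t}$. Put

$$\psi_\sigma(t)=\psi_0(t)+\sigma e^{-(\gamma+1)t},\qquad|\sigma|\le\delta/2 .$$

If $\delta'<\delta/4$ is small enough, $\hat\psi_\sigma$ has positive real part, and its imaginary part has opposite signs at $\sigma=\pm\delta/2$. We shall build media that depend continuously on $\sigma$ and approximate $\psi_\sigma$ uniformly in $\sigma$. The intermediate value theorem will then give (c).

*Linear structure.* With $e(x;m)=(x-\mu)^2-\nu$, differentiation gives

$$\frac{\partial\ell(x;m)}{\partial m_2}=\frac{e(x;m)}{2m_0\nu^2},\qquad \nabla\nu\cdot(1,x,x^2)=\frac{e(x;m)}{m_0}.\tag{4}$$

We work near $m^*=(1,0,1)$, where $e(x;m^*)=x^2-1$. This is the moment vector of the ballast $(\frac18,\frac34,\frac18)$, so every nearby vector also comes from a positive ballast.

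Let $\chi$ be the causal linear operator that sends perturbations of $\ell$ at the two levels to perturbations of the cell masses at those levels. It is the weighted sum of the operators of the individual cells. Let $\mathcal I$ and $\mathcal O$ be the input and output coefficients (4), and let $\mathcal G$ be the bounded derivative of $\ell$ with respect to the two masses. Apart from a direct term $q/m_0$ when $r$ is even, the input-output operator is

$$\mathcal O\chi\mathcal I+\mathcal O\chi\,\mathcal G(1-\chi\mathcal G)^{-1}\chi\mathcal I.\tag{5}$$

We use the submultiplicative norm $\|\chi\|=\sup_t\sum_{t'\le t}e^{\gamma(t-t')/p}|\chi(t,t')|$, with time counted in steps.

If the cells satisfy (a) and $\|\mathcal G\chi\|<1$, then $A$ satisfies (a). Indeed, an eigenvalue of modulus at least $e^{-\gamma/p}$ would give a perturbation $f$ of $\ell$ with $f=\mathcal G\chi f$ and $\sup_{t\le0}e^{\gamma t/p}|f_t|<\infty$. Then $f=0$, so the eigenvalue would belong to a cell.

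*Even $r$.* Use the block $H$ in the checkerboard state of $s^\pm(a)$, with $a<a^*$ close to $a^*$. Choose offsets that produce the field $-a$ at $m^*$. This state is fixed by the E-step.

Let $\rho$ and $\zeta=\zeta_e+\zeta_o$ be the Perron root and normalized vector of $JD^+V$, split by parity. The Jacobian of two sweeps has the simple eigenvalue $\rho^2$, with right eigenvector $\zeta_e$ and left eigenvector $(D^+)^{-1}\zeta_e$. Its other eigenvalues stay uniformly inside the unit circle as $a\to a^*$.

A field perturbation $f$, held for two sweeps, moves the even vertices by $D^+(f+JVD^+f)$. The product of this vector with the left eigenvector is $\zeta_e\cdot f+\rho\,\zeta_o\cdot f$. By (4), the cell contributes to $\mathcal O\chi\mathcal I$, per unit weight and at lag $k$,

$$b(a)\rho^{rk}+O(\vartheta^k).$$

Here $\vartheta<1$ and the implied constant do not depend on $a$. As $a\to a^*$, $b(a)$ tends to a limit $b^*$, which is a positive multiple of

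$$(\zeta_e\cdot\mathbf e)(\zeta_e\cdot\mathbf e+\zeta_o\cdot\mathbf e),\qquad\mathbf e=(\xi_i^2-1)_i .$$

If all vertices have level $3/2$, then $b^*>0$. If the odd vertices have level $3/2$ and the even ones have a fixed level $\xi<1$ close enough to 1, then $b^*<0$. Both signs are therefore available.

For each term $\alpha e^{-(\gamma+j)t}$ of $\psi_\sigma$, take a cell whose $b^*$ has the sign of $\alpha$. Choose $a$ so that $\rho^r=e^{-(\gamma+j)/p}$, and give the cell weight $\kappa|\alpha|/(p|b^*|)$, where $\kappa>0$ is small. Choose the ballast so that $m=m^*$ at rest.

At lag $k$, the kernel of $\chi$ is $O(\kappa/p)e^{-(\gamma+1)k/p}$. Hence $\|\chi\|=O(\kappa)$, uniformly in $p$. From (5) we get $h_1=1$ and, for $k\ge2$,

$$h_k=\frac\kappa p\Big[\psi_\sigma(k/p)+\big(O(\kappa)+o(1)\big)e^{-\gamma k/p}+O(\vartheta^k)\Big]\qquad(p\to\infty).$$

Consequently,

$$\kappa^{-1}\sum_kh_ke^{-2\pi \mathrm ik/p}=\kappa^{-1}+\hat\psi_\sigma+O(\kappa)+o(1).$$

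Taking first $\kappa$ small and then $p$ large proves (a) and (b), with $h^*=\kappa/p$. A suitable $\sigma$ gives (c).

*Odd $r$.* Take $\xi=1$ and fix a large $p$. The sequences $(\lambda^{k-1})_{k\ge1}$, $0<\lambda<4^{-2r}$, span a dense subspace of $\ell^1$ with weight $e^{\gamma k/p}$. Indeed, a functional that annihilates them defines a power series that vanishes on an interval. We may therefore approximate $(\psi_\sigma(k/p))_k$ in this norm, as closely as we wish, by a finite sum $\sum_j\alpha_j\lambda_j^{k-1}$ whose coefficients are affine in $\sigma$.

Consider a cell of two adjacent vertices with the same level and offset, in equilibrium at $m^*$ with common value $s$. Over one step its multiplier is $\lambda=(J(1-s^2))^{2r}$, which can be any of the $\lambda_j$. When the moments are close to $m^*$, its contribution to $h_k$ through $\mathcal O\chi\mathcal I$ is, to leading order, a positive constant times

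$$w\,e(x;m^{(1)})\,e(x;m^{(2)})\,\lambda^{k-1}.\tag{6}$$

Here $x$ is its level, and $m^{(1)},m^{(2)}$ are the moments at the two M-steps. To obtain a negative sign, we make the moments alternate.

Put $m(t)=m^*+t(1,1,1)$. Then

$$\nu(m(t))=1-t^2+O(t^3),\qquad e(1;m(t))=-2t+O(t^2).$$

Let $\eta=\kappa^2$, and aim at $m^{(1)}=m(2\eta)$ and $m^{(2)}=m(-\eta)$. The product of the two factors $e$ in (6) is then asymptotic to $-8\eta^2$ at level 1 and to $25/16$ at level $3/2$. We realize each term $\kappa\eta^2\alpha_j\lambda_j^{k-1}$ by one pair. If $\alpha_j<0$, it has level 1 and weight $O(\kappa)$. Otherwise it has level $3/2$ and weight $O(\kappa\eta^2)$.

The alternation comes from one more cell, the *clock*. It is the block $H$ at level 1, with the field of Lemma 3(ii) at $m^*$, in a checkerboard state. Because $r$ is odd, its mass alternates between two distinct values. Choose its phase and a weight $O(\eta)$ so that its mass drops by $3\eta$ from the first M-step to the second. Choose the ballast so that these nominal cell states give exactly $m(2\eta)$ and $m(-\eta)$.

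The nominal state is fixed by one step up to $O(\eta)$, and at $\kappa=0$ it is a stable fixed point. The implicit function theorem gives a true rest state within $O(\eta)$ of it, continuous in $\sigma$. Its moments are

$$m^{(1)}=m\big(2\eta+O(\kappa\eta)\big)+O(\kappa\eta^3),\qquad m^{(2)}=m\big(-\eta+O(\kappa\eta)\big)+O(\kappa\eta^3).$$

The asymptotics above are thus unchanged, and $\nu(m^{(1)})<\nu(m^{(2)})$, as a medium requires.

At level 1, both $\mathcal I$ and $\mathcal O$ are $O(\eta)$. The clock therefore contributes $O(\eta^3)$ to the first term of (5). No cell mixes the two levels, so $\|\mathcal O\chi\|$ and $\|\chi\mathcal I\|$ are $O(\kappa\eta)$, and the second term of (5) is $O(\kappa^2\eta^2)$. Hence, in the weighted $\ell^1$ norm,

$$\frac{h_k}{\kappa\eta^2}\longrightarrow\sum_j\alpha_j\lambda_j^{k-1}\qquad(\kappa\to0).$$

This gives (b) with $h^*=\kappa\eta^2$. The multipliers of the cells are bounded away from the unit circle independently of $p$, and $\|\chi\|=O(\kappa)$, which gives (a). Finally, $(ph^*)^{-1}\sum_kh_ke^{-2\pi \mathrm ik/p}$ is arbitrarily close to a Riemann sum for $\hat\psi_\sigma$, so a suitable $\sigma$ gives (c). □

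### 3.4. Running a network in the memory

**Lemma 5.** *There are a medium, an integer $p$, and a nondecreasing $C^1$ function $\varphi$, equal to 0 near $-\infty$ and to 4 near $+\infty$, such that*

$$X\mapsto AX+B\varphi(CX)\tag{7}$$

*imitates $g$ within $\varepsilon$, with $P=p$. The last coordinate of $X$ lies in $(0,4)$ on $\Omega$. The $p$-step Jacobian of each cell has spectral radius less than $\varepsilon/20$.*

**Proof.** We may assume that $\varepsilon$ is less than 1 and less than the distance from $g(Q)$ to the boundary of $Q$. Put $\varepsilon_1=\varepsilon/20=e^{-\gamma}$.

*The network.* Finite sums of sigmoidal units approximate any $C^1$ function and its first derivatives uniformly on compact sets (Hornik, 1991). Choose

$$\tilde g(u)=\Gamma\tanh(Wu+b)$$

within $\varepsilon_1$ of $g$ in $C^1(Q)$. By adding units with tiny coefficients, we may assume that $\Gamma$ has rank $d$. Let $n-d$ be the number of units. We split vectors of $\mathbb R^n$ as $q=(q_I,q_H)$, with $q_I\in\mathbb R^d$.

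*The response.* Let $p$ be a multiple of $2^{n+2}$, and set $t_i=2^{i-n-2}p$ for $1\le i\le n$. The numbers $(t_i-t_j)/p \bmod 1$, $i\ne j$, are distinct, nonzero and independent of $p$. Choose $\psi$ to take at these points the $(i,j)$ entries of

$$\begin{pmatrix}0&\Gamma\\W&0\end{pmatrix}.$$

Two further bumps, away from these points, make $\hat\psi=1$. Apply Lemma 4 with a small $\delta<2^{-n-1}$, and rescale the output so that $h^*=1$.

Below, $R\ge1$ is a large constant chosen before $\delta$. The constants in $O(\delta)$ depend on $\tilde g$, $\varepsilon$ and $R$, but not on the medium.

*One period.* Consider first the time-dependent system

$$Z_{t+1}=AZ_t+B\varphi_t(CZ_t),\qquad0\le t<p.\tag{8}$$

Here $\varphi_{t_i}(y)=y$ for $i\le d$, $\varphi_{t_i}(y)=\tanh(y+b_{i-d})$ for $i>d$, and $\varphi_t=0$ at all other times. Let $q_i$ be the value produced at time $t_i$. Then

$$Z_p=A^pZ_0+Eq,$$

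where $E$ has columns $A^{p-1-t_j}B$.

Define $\Pi Z=(CA^{t_i}Z)_{i\le d}$ and $\Pi'Z=(CA^{t_i}Z)_{i>d}$. Since $CZ_{t_i}=CA^{t_i}Z_0+\sum_{j<i}h_{t_i-t_j}q_j$, property (b) gives

$$q_I=\Pi Z_0+O(\delta),\qquad q_H=\tanh(W\Pi Z_0+\Pi'Z_0+b)+O(\delta).\tag{9}$$

These estimates hold in $C^1$ on bounded sets of $(\Pi Z_0,\Pi'Z_0)$.

By (a), the formula

$$\|Z\|=\sup_{k\ge0}\ \varepsilon_1^{-k}\max\big(|\Pi A^{kp}Z|,\ R|\Pi'A^{kp}Z|,\ \eta|A^{kp}Z|\big)$$

defines a norm, and $\|A^p\|\le\varepsilon_1$. Choose $\eta>0$ so small that the third term contributes at most $\delta|q|$ to $\|Eq\|$. The entries of $\Pi A^{kp}E$ and $\Pi'A^{kp}E$ are $h_{(k+1)p+t_i-t_j}$. For $k\ge1$, (b) bounds them by $\delta\varepsilon_1^k$. Using (b) also for $k=0$, we obtain

$$\Pi Eq=\Gamma q_H+O(\delta|q|),\qquad\|Eq\|\le|\Pi Eq|+O(\delta|q|).\tag{10}$$

Since $\Gamma$ has rank $d$, $\Pi E$ has a right inverse $S$, bounded independently of $\delta$. By (10), $\|ESu\|\le2|u|$. Take

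$$u=\Pi Z,\qquad v=Z-ESu\in\ker\Pi,\qquad\Omega=\{|u|\le1,\ \|v\|\le1\}.$$

The norms $\|Z\|$ and $\max(|u|,\|v\|)$ differ by a factor of at most 3. In the latter norm, $A^p$ therefore has norm at most $9\varepsilon_1$, and $\Pi'$ has norm at most $3/R$.

The $v$-coordinate of $Eq$ is $E(q-S\Pi Eq)$, which is $O(\delta|q|)$ by (10). By (9) and (10), its $u$-coordinate is $\tilde g(u)+O(1/R)+O(\delta)$ in $C^1(\Omega)$. Thus the $C^1$ distance between $Z_0\mapsto Z_p$ and $(u,v)\mapsto(g(u),0)$ is at most

$$10\varepsilon_1+O(1/R)+O(\delta)<\varepsilon .$$

In particular, $\Omega$ is mapped into its interior.

*Removing the time dependence.* Let

$$q_t^0=2+\cos\frac{2\pi(t+1/4)}p,\qquad X_t^0=\sum_{k\ge1}A^{k-1}Bq^0_{t-k},\qquad\theta_t^0=CX_t^0 .$$

The $p$ values $q_t^0$ are distinct. By (c), $\theta_t^0$ is an increasing affine function of $q_t^0$.

Let $y_{\max}$ exceed all values $|CZ_t|$ that occur in (8) with $Z_0\in\Omega$. Prescribe

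$$\varphi(\theta_t^0+\alpha y)=q_t^0+\alpha\varphi_t(y),\qquad|y|\le y_{\max}.$$

For small $\alpha>0$, these $p$ pieces are disjoint, correctly ordered and have values in $(0,4)$. They therefore extend to a function $\varphi$ of the required kind. The substitution $X_t=X_t^0+\alpha Z_t$ turns (7) into (8). The last coordinate of $X_0$ is $q^0_{-1}+O(\alpha)\in(0,4)$, and the claim about the cells is (a). □

### 3.5. Closing the loop

**Proof of Theorem 1.** Start from Lemma 5. Approximate $\varphi$ in $C^1$, on a large compact interval, by

$$\tilde\varphi(\theta)=\omega\sum_{j=1}^{n_0}\frac{1+\tanh\Lambda(\theta-\theta_j)}2,\qquad\omega=4/n_0 .$$

To do so, convolve $\varphi$ with $\frac\Lambda2\operatorname{sech}^2(\Lambda\theta)$ for large $\Lambda$, and then replace the measure $\varphi'(\theta)\,d\theta$ by many equal atoms.

Next, move the weights of the cells and the ballast to nearby positive rationals. The rest state is stable, so it persists, and $A,B,C$ change continuously. If both changes are small enough, (7) with $\tilde\varphi$ still imitates $g$ within $\varepsilon$. The other strict inequalities also remain true.

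Let $M$ be a large common denominator of the weights. Multiply the ballast by $M$, and replace each cell of weight $w$ by $Mw$ copies of weight 1. We continue to write $m$ for the moments divided by $M$, absorbing $\frac12\log M$ in the offsets.

Let $\bar m$ be the moment vector at rest at the last M-step of a step, and let $\bar\nu$ be its variance. Define

$$z=(4\bar\nu^2\Lambda\omega M)^{1/4},\qquad\tau=\frac{z^2}{\omega M}=\frac{4\bar\nu^2\Lambda}{z^2}.$$

Take $I_3=[z,z+1]$, with any further intervals to its right. Add $n_0$ single-vertex cells of weight 1, the *detectors*, at level $z$ and with offsets $-\frac12\ell(z;\bar m)-\Lambda\theta_j$. Put $q=\omega\sum_j(1+s_j)/2$, where the sum is over the detectors. They add to $m$ the vector

$$\tau q\,(z^{-2},z^{-1},1).\tag{11}$$

Write the state of each copy of a cell as its rest state plus $\tau(\bar X+Y)$. Here $\bar X$ is common to all copies of that cell, and $Y$ has mean zero over them. Let $X$ consist of all the $\bar X$ and of $q$, and measure $Y$ by a maximum over copies.

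Let $M\to\infty$, so that $z\to\infty$ and $\tau\to0$. The following limits hold in $C^1$ on bounded sets.

- *Cells.* In the maximum norm, their updates have second derivatives bounded independently of $M$. By (11), the averages therefore follow the linearized medium with input $q$, up to $o(1)$. Up to $o(1)$, $Y$ is multiplied by the Jacobian of its cell.
- *Detectors, last iteration of a step.* At $m=\bar m+\tau m'$, the field of detector $j$ is
$$\frac{\tau z^2}{4\bar\nu^2}\,\nabla\nu\cdot m'-\Lambda\theta_j+o(1)=\Lambda(CX-\theta_j)+o(1).$$
The new value of $q$ is thus $\tilde\varphi(CX)+o(1)$.
- *Detectors, first iteration when $r$ is odd.* The variance is below $\bar\nu$ by a fixed amount, so their fields tend to $-\infty$ at rate $z^2$. They contribute $o(\tau)$ to the second M-step, as the previous two items require.

Hence $X$ follows (7), with $\tilde\varphi$, up to $o(1)$. The remaining coordinates are $Y$ and the differences between detector states. In suitable norms on the cells, $p$ steps contract $Y$ by a factor $\varepsilon/20+o(1)$. In the limit, the new detector differences are smooth functions of $X$ alone.

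Lemma 1 now applies to the set where $X\in\Omega$, $\|Y\|\le1$ and the detector states lie in $[-1,1]$. This set projects onto $\Omega$ because $0<q<4$ there. For large $M$, the reduced model therefore imitates $g$ within $\varepsilon$, and Lemma 2 turns it into an image. □

## 4. An application to cycles and chaos

**Corollary 1.** *Let $\beta>1/2$, $r\ge1$ and $K\ge3$, with four or eight neighbors.*

*(i) For every $n$, there is an image on which NEM has an attracting cycle of period at least $n$.*

*(ii) There are an image and a nonempty open set of initial classification matrices from which no orbit converges and every orbit has a positive upper Lyapunov exponent.*

*Along these orbits, proportions and variances stay bounded away from zero, so $U$ is bounded. Both conclusions persist under small changes of the gray levels and of $\beta$.*

**Proof.** (i) Take $d=1$. Let $g$ permute $n$ points cyclically and be constant on disjoint closed intervals around them. For small $\varepsilon$, $T^P$ maps the corresponding convex slices of $\Omega$ cyclically into one another, with Lipschitz constant $\varepsilon$. The contraction principle gives the cycle.

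(ii) Take $d=3$, and use polar coordinates $(\varrho,\phi)$ for $(u_1,u_2)$. Near the set

$$\mathcal R=\{1/4\le\varrho\le3/4,\ \ 1/4\le|u_3|\le3/4\},$$

let $g$ send $(\varrho,\phi,u_3)$ to $(\frac12,\,2\phi,\,-\frac12\operatorname{sign}u_3)$. Extend $g$ by a smooth cutoff. For small $\varepsilon$, $T^P$ preserves $\Omega\cap\{u\in\mathcal R\}$, which has nonempty interior. There the sign of $u_3$ alternates while $|u_3|\ge1/4$, so no orbit converges.

For a tangent vector $w$, put $a=|d\phi(w)|$, so that $a\le6\|w\|$. Its image $w'=DT^Pw$ satisfies

$$\|w'\|\le a+\varepsilon\|w\|,\qquad a'\ge2a-O(\varepsilon)\|w\|.$$

The cone $\|w\|\le a$ contains the angular direction. For small $\varepsilon$ it is invariant, and $a'\ge\frac32a$ on it. Hence $\|DT^{tP}\|\ge\frac16(\frac32)^t$ at every starting point in the set.

The final claims hold because $T^P$ is defined on the compact set $\Omega$, and because imitation survives small $C^1$ perturbations. □

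## 5. Concluding remarks

For a fixed number of parallel sweeps and at least three classes, $\beta=1/2$ is the exact limit up to which NEM is free of cycles on all images. The limit is the same for four and eight neighbors, although the contraction conditions differ. Above it, no fixed number of sweeps, odd or even, guarantees convergence or even a bound on the period. This remains so if degenerate components and null sets of data and initializations are excluded.

The construction uses two mechanisms. With an even number of sweeps, the M-step sees only one phase of a flickering patch, and this can reverse the sign of the patch's response. With an odd number, the parameters themselves flicker, and the nonlinearity of the M-step reverses the sign. Both mechanisms need simultaneous updates: updating one pixel at a time never decreases $U$, whatever the value of $\beta$.

Theorem 1 is a worst-case result. The images depend on $\beta$ and $r$, they are extremely large, and the oscillation of the parameters is small. We do not claim that the failure to converge reported by Ambroise and Govaert was chaotic. The proof also uses a third class and separate variances, so the cases of two classes and of a common variance remain open.
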